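# Staleness as a Resource: Model Selection and Global Optimization by Model Dispersal in Space-ground Integrated Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In model-dispersal federated learning (FedMeld), satellites carry models from region to region, and each region averages its own model with the stale one it receives. Existing theory counts staleness as a cost and, for general non-convex losses, guarantees only stationarity. We show that sufficient staleness gives the same update rule global guarantees. First, for every smooth non-convex loss, with heterogeneous data and stochastic gradients, FedMeld with mixing ratio 1/2 and a learning-rate warm-up ends within any prescribed tolerance of the loss of the best initial model. It does so without evaluating a loss. With restarts, the required staleness and number of rounds are polynomial and independent of the model dimension. Second, if the global loss is submodular, two corner initializations and a small random weight decay bring FedMeld to the global minimum value in polynomially many rounds, whatever the number and depth of the local minima. Third, every fixed-schedule scheme that mixes only the current regional models has an error floor on the selection problem. This includes ground-station averaging and ring all-reduce. The proofs rest on an energy that the warm-up makes almost monotone in every slowly moving frame.

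## I. Introduction

Space-ground integrated networks can extend federated learning (FL) to regions without terrestrial backhaul. Regional models are usually synchronized through ground stations or inter-satellite links. Chen, Chen, and Huang [1] proposed FedMeld, which needs neither: a satellite stores the model of one region and delivers it to the next, where it is mixed with the local model. Their convergence bound assumes strong convexity and increases with the staleness $\delta$. They therefore choose the smallest feasible $\delta$ and advise against letting every satellite carry a model. Their experiments, however, use a non-convex model, and there FedMeld is more accurate than exact averaging.

For non-convex training, the main concern is which minimum is reached. Three lines of work bear on this.

The first is *decentralized stochastic gradient descent* (SGD) [2], [3], including recent versions with stale averaging [4], [5]. For general smooth losses it guarantees a small gradient, which does not rule out ending at a poor minimum.

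The second is *global search*. Annealing methods inject noise [6], and their running time can be exponential in the barrier height (see, e.g., [7]). Population methods steer by comparing loss values [8], [9]. Coupled local minimizers [10] and classical methods derived from quantum tunneling [11] have also been proposed.

The third is *front propagation*. In gradient reaction-diffusion systems a deeper well invades a shallower one [12], [13], and a long delay can play the role of space [14]. In coding theory the same effect underlies threshold saturation [15], which is proved for monotone vector recursions in [16]. General vector potentials are treated in [17] through a continuum approximation, with the boundary fixed at the known optimum and no rate of convergence.

Our starting point is an exact identity. If every satellite carries a model and the mixing ratio is $1/2$, then FedMeld on $M$ regions is a Gauss–Seidel iteration on a closed chain of $M(\delta+1)$ models. The models in flight join the regional models by a finely sampled path, along which a better minimum can displace a worse one. We ask two questions: 1) Does the best model prevail for *every* smooth loss? 2) Can dispersal reach a global minimum that no region holds?

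There are two difficulties. **First**, a general loss admits no comparison principle, and the chain may wind around obstacles instead of forming a traveling front. Weighted energies in moving frames are classical [12], [13], as is the device of shifting a profile [16]. Our new observation is that an exponentially increasing learning rate makes a *localized* energy almost monotone in *all* slowly moving frames, for any smooth loss. **Second**, non-convex dynamics can amplify noise and heterogeneity exponentially. We never compare a trajectory with its noiseless version, so these errors only add up.

Our contributions are as follows.

- **Selection for every smooth loss.** One warm-up at a constant mixing ratio brings the average loss within $\varepsilon$ of that of the best initial model (Theorem 1). With restarts, staleness $\tilde O(M^5\varepsilon^{-7/2})$ suffices (Theorem 2).
- **Global optimization.** FedMeld minimizes every smooth submodular global loss in polynomially many rounds (Theorem 3). The regional losses need not be submodular, and no gap between minima is assumed. To our knowledge, this is the first such guarantee for local SGD with model averaging, and the first dimension-free bound on gradient queries for this class (Corollary 1).
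- **Separation from fresh mixing.** Without models in flight, no fixed schedule achieves selection, whatever the topology and the training time (Theorem 4).

Section II gives the model. Section III presents the schedule and the selection theorems, and Section IV treats global optimization. Section V compares FedMeld with infrastructure-based schemes, and Section VI concludes. Table I lists the main notation.

**Table I: Main notation**

| Notation | Definition |
|---|---|
| $M$, $d$ | Number of regions and model dimension |
| $F_i$, $F$ | Regional and global losses |
| $a_i$, $w_{t,i}$ | Initial model and round-$t$ model of region $i$ |
| $\delta$, $\alpha_t$, $\eta_t$ | Staleness, mixing ratio, and learning rate |
| $L$, $G$, $R$, $H$ | Smoothness, gradient bound, diameter, and loss scale |
| $p=\delta+1$ | Number of rounds in a sweep |
| $Q=e^{\Lambda}$, $h$ | Accuracy parameter and reach of a stage |

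## II. Models and Metrics

### A. Learning Model

There are $M\ge2$ regions on a ring, and region indices are taken modulo $M$. Region $i$ has a loss $F_i:\mathbb R^d\to\mathbb R$ and an arbitrary initial model $a_i$, obtained for instance by regional pre-training. The global loss is $F=\frac1M\sum_iF_i$. In round $t$, local training turns $w_{t-1,i}$ into $w_{t-1,i}-\eta_tg_{t,i}$, where $g_{t,i}$ is the average stochastic gradient over the participating clients and their local steps.

### B. Communication Model

In each round one satellite leaves each region with the current model. It reaches the next region $\delta\ge1$ rounds later. Thus $w_{t,i}=a_i$ for $t\le0$, and

$$
w_{t,i}=(1-\alpha_t)\,(w_{t-1,i}-\eta_tg_{t,i})+\alpha_t\,w_{t-\delta,i-1},\qquad t\ge1. \tag{1}
$$

This is the update rule of [1] with mixing in every round, that is, with every satellite acting as a carrier.

### C. Performance Metric

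We measure the expected global loss of the regional models, averaged over the regions. For *selection* the benchmark is $\min_iF(a_i)$. For *global optimization* it is $\min F$.

## III. FedMeld with Warm-up and Convergence Analysis

### A. Assumptions and Schedule

We assume neither convexity nor similarity of the regional losses.

**Assumption 1 (Smoothness).** Each $\nabla F_i$ is $L$-Lipschitz on $\mathbb R^d$.

**Assumption 2 (Bounded models).** A convex set $\mathcal W$ of diameter at most $R$ contains every $a_i$. Local training with $\eta_t\le1/L$ maps $\mathcal W$ into itself.

**Assumption 3 (Stochastic gradients).** On $\mathcal W$ we have $\|\nabla F_i\|\le G$ and $\|g_{t,i}\|\le G$. Moreover,
$$
\|\mathbb E[g_{t,i}\mid\text{past rounds}]-\nabla F_i(w_{t-1,i})\|\le LG\eta_t .
$$

Assumption 2 holds on a ball for Lipschitz sample losses with $\ell_2$ regularization. Assumption 3 covers uniformly sampled clients with $L$-smooth losses, each taking $E$ unbiased steps of size $\eta_t/E$.

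Let $H=2\max\{LR^2,GR\}$. We measure models in units of $R$, losses in units of $H$, and learning rates in units of $R^2/H$. Then $R=1$ and $L,G\le1/2$. The proofs in this section use only $L,G\le1$. The letter $C$ and the notation $O(\cdot)$ denote absolute constants, and $\tilde O(\cdot)$ also hides logarithms.

Fix $\Lambda$ above a sufficiently large absolute constant and an integer $h\ge1$. Put $Q=e^\Lambda$ and $T=(e^3Q^2)^h$. We require

$$
\delta\ge\delta_0:=4\Lambda^2M^{3/2}Q^{1/2}T^{3/2}. \tag{2}
$$

A *sweep* consists of $p=\delta+1$ consecutive rounds. Define

$$
N=\Big\lfloor\frac p{2\Lambda}\Big\rfloor,\quad k=\frac1N,\quad J=\Big\lceil\frac{hpN}2\Big\rceil,\quad \gamma=\Big(2+\frac1\Lambda\Big)k^2,\quad \theta_j=k^2(1-\gamma)^{1-j}.
$$

For $c\in\mathbb R$, define a probability distribution on $\mathbb Z$ by

$$
\psi^c_n=\int_n^{n+1}\frac k\pi\operatorname{sech}\big(k(y-c)\big)\,dy .
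$$

**Algorithm 1 (One stage).** Run (1) with $\alpha_t=1/2$.

1. For $N^2$ sweeps, use $\eta_t=0$.
2. For $j=1,\dots,J$, use $\eta_t=\theta_j$ for one sweep.

**Algorithm 2 (Restarts).** Take $h=1$ and repeat the following.

1. Draw a common integer $\nu\in(-p/2,p/2]$ with probability proportional to $\psi^0_\nu$.
2. Run Algorithm 1, stopping its last sweep after the round $t\equiv\nu\pmod p$.
3. Use $\alpha_t=\eta_t=0$ for $\delta$ rounds and reset the round counter. The current regional models are now the initial models of the next stage.

Both schedules are common to all regions and can be fixed before training. Since $N\ge\Lambda M^{3/2}Q^{1/2}T^{3/2}$, we have $2\Lambda\le kp\le2\Lambda+1$. Hence $-J\log(1-\gamma)\le h(2\Lambda+3)=\log T$, and

$$
\theta_j\le k^2T\ \ (j\le J+1),\qquad \sum_{j\le J}\theta_j\le T,\qquad M^3\Lambda^2k^2T^3\le\frac1Q,\qquad \Lambda kT\le\frac1Q. \tag{3}
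$$

### B. Convergence Analysis

Let $i$ range over $\mathbb Z$, with all quantities $M$-periodic in $i$. Assign the model $w_{t,i}$ to the *site* $n=t-ip$. The two inputs of (1), $w_{t-1,i}$ and $w_{t-\delta,i-1}$, are then the latest values at sites $n-1$ and $n+1$. A sweep updates the sites congruent to $1,2,\dots,p$ modulo $p$, in this order.

Initially the block $\mathcal B_i=(-(i+1)p,-ip]$, with center $o_i=-ip-p/2$, holds $a_i$. Let $Z^j=(Z^j_n)_{n\in\mathbb Z}$ be the chain of models after $N^2+j$ sweeps. It has period $Mp$.

For a periodic chain $U$, define $\|U\|_c^2=\sum_n\psi_n^c\|U_n\|^2$ and the localized energy

$$
\mathcal E_c(U,\eta)=\sum_n\psi^c_n\Big[F(U_n)+\frac{\|U_{n+1}-U_n\|^2}{2\eta}\Big].
$$

**Definition 1 (Relaxation).** Let $U$ and $e$ be $Mp$-periodic. The chain $U^+$ is the *relaxation of $U$ with step $\eta$ and residual $e$* if the sites are updated in the order above and the new value $x$ at site $n$ satisfies

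$$
2x=\ell+r-\eta\,(\nabla F(x)+e_n), \tag{4}
$$

where $\ell$ and $r$ are the current values at sites $n-1$ and $n+1$.

The next lemma is the core of the analysis. It says that raising the learning rate pays for moving the center of the energy in either direction.

**Lemma 1 (Energy in a moving frame).** There is an absolute constant $c_*>0$ with the following property. Suppose that $k\le c_*/\Lambda^2$, $0<\eta\le c_*k/\Lambda$, and $|v|\le k$. Then every relaxation satisfies, for every $c$,

$$
\mathcal E_{c+v}\Big(U^+,\frac\eta{1-\gamma}\Big)\le\mathcal E_c(U,\eta)+C\Lambda\eta\,\big(\|e\|_c^2+k\|\nabla F(U^+)\|_c^2\big).
$$

*Proof.* See Appendix A. ∎

By (3), the hypotheses hold for every $\eta=\theta_j$. We next bound the initial energy and reduce the actual iteration to a sequence of relaxations.

**Lemma 2 (Initial energy).** For every $i$, $\mathcal E_{o_i}(Z^0,\theta_1)\le F(a_i)+C/Q$. Moreover, $\sum_{n=1}^{Mp}\|Z^0_{n+1}-Z^0_n\|^2\le CMk$.

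*Proof.* See Appendix B. ∎

**Lemma 3 (Noise and heterogeneity).** There are random chains $U^j$ and $e^j$, with $U^0=Z^0$, such that $U^j$ is the relaxation of $U^{j-1}$ with step $\theta_j$ and residual $e^j$. For all $n$, all $j\le J$, and all deterministic centers $c_0,\dots,c_{J-1}$,

$$
\mathbb E\|U^j_n-Z^j_n\|^2\le\frac C{Q^2},\qquad \Lambda\sum_{j=1}^J\theta_j\,\mathbb E\|e^j\|_{c_{j-1}}^2\le\frac CQ .
$$

*Proof.* See Appendix C. ∎

**Lemma 4 (Spreading of a loss level).** If $|c-o_i|\le hp/2$, then

$$
\sum_n\psi^c_n\,\mathbb EF(Z^J_n)\le F(a_i)+C/Q .
$$

*Proof.* Let $v=(c-o_i)/J$ and $c_j=o_i+jv$, so that $|v|\le k$. Sum Lemma 1 along the chains $U^j$. By Lemma 3, $\mathbb E\|\nabla F(U^j_n)\|^2\le C$. Lemmas 2 and 3 and (3) then give

$$
\mathbb E\,\mathcal E_c(U^J,\theta_{J+1})\le F(a_i)+C/Q+C\Lambda kT\le F(a_i)+C/Q .
$$

Drop the nonnegative difference terms from the energy. Finally, use $|F(u)-F(z)|\le\|u-z\|+\frac12\|u-z\|^2$ for $z\in\mathcal W$ to replace $U^J$ by $Z^J$. ∎

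In the theorems below, Assumptions 1–3 hold, $\varepsilon\in(0,1)$, and $C_0$ is a sufficiently large absolute constant.

**Theorem 1 (Selection at a constant mixing ratio).** Let $Q=C_0/\varepsilon$ and $h=M$, so that $\delta_0=(2/\varepsilon)^{O(M)}$. For every $\delta\ge\delta_0$, Algorithm 1 satisfies

$$
\frac1{Mp}\sum_{t\in\text{last sweep}}\ \sum_{i=1}^M\mathbb EF(w_{t,i})\le\min_iF(a_i)+\varepsilon H .
$$

*Proof.* Every $c\in\mathbb R$ lies within $Mp/2$ of the center of a block that holds the best initial model. Average Lemma 4 over $c\in[0,Mp)$. The resulting weight is uniform on the $Mp$ sites of a period, and these sites hold exactly the models of the last sweep. ∎

**Theorem 2 (Selection in polynomial time).** Let $Q=C_0M/\varepsilon$ and $h=1$, so that $\delta_0=\tilde O(M^5\varepsilon^{-7/2})$. For every $\delta\ge\delta_0$, run $M-1$ stages of Algorithm 2, which take $O(M\delta^3)$ rounds. The final regional models $w_i$ satisfy

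$$
\frac1M\sum_{i=1}^M\mathbb EF(w_i)\le\min_iF(a_i)+\varepsilon H .
$$

*Proof.* When a stage stops, the regions hold the models $a_i'=Z^J_{\nu-ip}$ in cyclic order. Rotate the region labels so that region $i$ holds $a_i'$.

The point $c=-ip$ is at distance $p/2$ from both $o_i$ and $o_{i-1}$. The mass of $\psi^0$ outside $(-p/2,p/2]$ is at most $C/Q$, and $F$ varies by at most $1$ on $\mathcal W$. Lemma 4 therefore gives

$$
\mathbb E[F(a_i')\mid\text{earlier stages}]\le\min\{F(a_i),F(a_{i-1})\}+C/Q. \tag{5}
$$

Iterating (5) $M-1$ times bounds the expected loss at every label by $\min_iF(a_i)+CM/Q$. Each stage lasts at most $p(N^2+J+1)=O(\delta^3)$ rounds. ∎

**Remark 1 (Implicit selection).** A server could select the best initial model by evaluating all $M$ losses. Theorems 1 and 2 show that the update (1) does so with gradient steps and averaging alone. On submodular losses these two operations preserve the coordinatewise order, which an explicit comparison of losses does not. The next section uses this fact to reach minima that no region holds.

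## IV. Global Optimization with FedMeld

### A. Problem Formulation

Vectors are ordered coordinatewise. A function is *submodular* if $F(x\vee y)+F(x\wedge y)\le F(x)+F(y)$. For a twice differentiable function, this means that the off-diagonal entries of the Hessian are nonpositive. The diagonal entries are unrestricted.

The class contains sums of arbitrary univariate terms, convex functions of coordinate differences, and concave functions of nonnegative linear forms [18]. One example is the estimation of a spatial field with non-convex pointwise sensor losses and a convex penalty on neighboring differences. Such functions can have exponentially many local minima and strongly interacting coordinates.

**Assumption 4 (Submodular global loss).** $F$ is submodular on $\mathbb R^d$, and $\mathcal W=\{x:0\le x\le b\}$. The coordinatewise projection $\Pi$ onto $\mathcal W$ satisfies $F(\Pi x)\le F(x)$.

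To break ties between minima, we draw one common $\lambda$ uniformly from $[0,\varepsilon/2]$ before training. The output of each round of local training is multiplied by $1-\eta_t\lambda$.

### B. Convergence to the Global Minimum

**Theorem 3 (Global optimization).** Let Assumptions 1–4 hold, with $a_1=0$ and $a_2=b$. Let $Q=C_0M/\varepsilon^3$ and $h=1$, so that $\delta_0=\tilde O(M^5\varepsilon^{-21/2})$. For every $\delta\ge\delta_0$, run $M$ stages of Algorithm 2 with weight decay $\lambda$. After these $O(M\delta^3)$ rounds,

$$
\frac1M\sum_{i=1}^M\mathbb EF(w_i)\le\min_{x\in\mathbb R^d}F(x)+\varepsilon H .
$$

*Proof.* See Appendix D. ∎

The proof places the actual chain between two auxiliary chains, each of which has a global minimizer among its initial models. Selection makes both auxiliary chains nearly optimal, and the random weight decay forces them together.

**Corollary 1 (Dimension-free gradient complexity).** Let $f:[0,1]^d\to\mathbb R$ be submodular, with an $L$-Lipschitz gradient and partial derivatives bounded by $L$ in absolute value. A point with expected error at most $\varepsilon Ld$ can be found with $\operatorname{poly}(1/\varepsilon)$ gradient queries, independently of $d$.

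*Proof.* Define

$$
S(s)=3s^2-2s^3\ \text{ on }[0,1],\qquad S(s)=0\ \text{ for }s<0,\qquad S(s)=1\ \text{ for }s>1. \tag{6}
$$

Put $F(x)=f(S(x_1),\dots,S(x_d))$. This function is submodular, $9L$-smooth, and unchanged by $\Pi$. Since $S'(s)\le6\min\{s,1-s\}$ on $[0,1]$, gradient steps of size at most $1/(9L)$ preserve the cube. Apply Theorem 3 with $M=2$, $F_1=F_2=F$, $H=18Ld$, accuracy $\varepsilon/18$, and $\delta=\lceil\delta_0\rceil$. Output $S$ applied coordinatewise to the model of a random region. ∎

**Remark 2 (Specialized algorithms).** Continuous submodular functions can be minimized in polynomial time by convex relaxation [18], and a nearly linear number of function evaluations in $d$ suffices [19]. Corollary 1 uses a different oracle, and it does not improve on [19] if a gradient costs $d$ evaluations. Theorem 3 needs no relaxation or discretization, and it allows noisy gradients of regional losses that are not themselves submodular.

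## V. Comparison with Infrastructure-based Schemes

Call a scheme *fresh* if it keeps one model per region and forms each new model as follows. Starting from the current models, it takes finitely many gradient steps of size at most $1/L$ and forms a convex combination of the resulting points. The weights and step sizes may be random and may depend on the region and the round, but not on the losses.

With plain SGD as the local optimizer, this class contains the three baselines of [1]: ground-station averaging, neighbor exchange, and ring all-reduce. It also contains (1) with $\delta=1$.

**Theorem 4 (Error floor without staleness).** For every $M\ge2$ and every fresh scheme with any finite number of rounds, there is an instance with identical regional losses and exact gradients that satisfies Assumptions 1–3 and

$$
\frac1M\sum_{i=1}^M\mathbb EF(w_i)\ge\min_iF(a_i)+\frac H{2400M^2}.
$$

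*Proof.* See Appendix E. ∎

**Remark 3 (Latency-accuracy tradeoff).** For strongly convex losses, the bound in [1] favors small staleness. For non-convex losses, Theorems 2 and 4 show an opposite effect. The best attainable worst-case selection error is bounded away from zero at $\delta=1$, and it tends to zero as $\delta\to\infty$. The gain comes from the models stored in flight, and the price is a longer training time.

## VI. Conclusion

With enough models in flight and a learning-rate warm-up, FedMeld matches the best initial model on every smooth loss, which fresh mixing cannot do. The same mechanism minimizes every smooth submodular loss globally. With restarts, both guarantees are polynomial and independent of the dimension.

The polynomials have high degree, and the sufficient staleness in (2) far exceeds what present constellations provide. The results therefore establish what the update rule can achieve. They do not prescribe an operating point or account for the particular experiments in [1]. The optimal exponents remain open, as does the question of whether restarts are needed for a polynomial dependence on $M$.

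## Appendix A: Proof of Lemma 1

Write $\psi_n=\psi_n^c$, $\Delta_n=U_n^+-U_n$, and $D_n=U^+_{n+1}-U^+_n$. Congruences are modulo $p$. Put

$$
X^2=\sum_n\psi_n\|\Delta_{n+1}\|^2,\qquad Y=\|D\|_c,\qquad K^2=\sum_n\psi_n\|D_n-D_{n-1}\|^2,
$$

$$
Y_0^2=\sum_{n\equiv0,1}\psi_n\|D_n\|^2,\qquad W^2=X^2+k^2Y^2,\qquad V=\eta\big(\|e\|_c+\|\nabla F(U^+)\|_c\big).
$$

**Weights.** Let $\beta_n=-k\tanh(k(n-c))$ and $\phi_n=\int_{n-v}^n\frac k\pi\operatorname{sech}(k(y-c))\,dy$. The logarithm of the integrand has first derivative bounded by $k$ and second derivative bounded by $k^2$. Hence

$$
\begin{aligned}
&\psi_{n+1}-\psi_n=\psi_n(\beta_n+O(k^2)), &&\phi_n=v\psi_n(1+O(k)),\\
&\phi_{n+1}-\phi_n=v\psi_n(\beta_n+O(k^2)), &&\psi^{c+v}_n-\psi_n=\phi_n-\phi_{n+1}.
\end{aligned} \tag{7}
$$

The three estimates remain valid if the indices on their left sides are shifted by one.

**Second differences.** When site $n$ is updated, its left neighbor is still old exactly when $n\equiv1$. Its right neighbor is still old exactly when $n\not\equiv0$. Thus (4) reads

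$$
D_n-D_{n-1}=\eta\big(\nabla F(U_n^+)+e_n\big)+\rho_n,\qquad \rho_n=\mathbf 1_{n\not\equiv0}\,\Delta_{n+1}+\mathbf 1_{n\equiv1}\,\Delta_{n-1}. \tag{8}
$$

It follows that $K\le CX+V$. By telescoping and the Cauchy–Schwarz inequality,

$$
\|D_n\|^2\le\frac2N\sum_{l=0}^{N-1}\|D_{n+l}\|^2+2N\sum_{l=1}^{N-1}\|D_{n+l}-D_{n+l-1}\|^2 .
$$

The weights vary by a bounded factor over $N$ sites, and $N\le p$. Summing over $n\equiv0,1$ gives

$$
Y_0\le C\big(\sqrt k\,Y+K/\sqrt k\big)\le C(W+V)/\sqrt k. \tag{9}
$$

**Step 1: updating the chain.** Consider the update of site $n$ from $U_n$ to $x=U_n^+$. By (4),

$$
\tfrac12\big(\|x-\ell\|^2+\|r-x\|^2-\|U_n-\ell\|^2-\|r-U_n\|^2\big)=-\|\Delta_n\|^2-\eta\langle\nabla F(x)+e_n,\Delta_n\rangle .
$$

The left edge has weight $\psi_{n-1}$ and the right edge has weight $\psi_n$. The update therefore changes $\eta\,\mathcal E_c(\cdot,\eta)$ by

$$
\begin{aligned}
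&\psi_n\Big[-\|\Delta_n\|^2+\eta\big(F(x)-F(U_n)-\langle\nabla F(x),\Delta_n\rangle\big)-\eta\langle e_n,\Delta_n\rangle\Big]\\
&\quad+(\psi_{n-1}-\psi_n)\Big[\langle x-\ell,\Delta_n\rangle-\tfrac12\|\Delta_n\|^2\Big].
\end{aligned}
$$

Here $x-\ell=D_{n-1}+\mathbf 1_{n\equiv1}\Delta_{n-1}$. By smoothness and (7), the total change is

$$
-\sum_n\psi_n\big[\|\Delta_{n+1}\|^2+\beta_n\langle\Delta_{n+1},D_n\rangle\big]+O\big((k+\eta)X^2+k^2XY+\eta\|e\|_cX\big). \tag{10}
$$

**Step 2: moving the center.** By (7) and summation by parts, replacing $c$ by $c+v$ changes $\eta\,\mathcal E_c(U^+,\eta)$ by

$$
\tfrac12\sum_n(\phi_n-\phi_{n+1})\|D_n\|^2+\sum_n\phi_{n+1}\,\eta\big(F(U_{n+1}^+)-F(U_n^+)\big).
$$

Smoothness and (8) give

$$
\begin{aligned}
\eta\big(F(U_{n+1}^+)-F(U_n^+)\big)={}&\tfrac12\big(\|D_n\|^2-\|D_{n-1}\|^2+\|D_n-D_{n-1}\|^2\big)\\
&-\langle\rho_n+\eta e_n,D_n\rangle+O(\eta\|D_n\|^2).
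\end{aligned}
$$

Sum the difference $\|D_n\|^2-\|D_{n-1}\|^2$ by parts, and note that $\rho_n=\Delta_{n+1}$ unless $n\equiv0,1$. By (7), the change is

$$
\begin{aligned}
&-v\sum_n\psi_n\big[\langle\Delta_{n+1},D_n\rangle+\beta_n\|D_n\|^2\big]\\
&\quad+O\big((k^3+k\eta)Y^2+kK^2+k^2XY+kXY_0+k\eta\|e\|_cY\big).
\end{aligned} \tag{11}
$$

**Step 3: raising the learning rate.** Replace the second argument of the energy by $\eta/(1-\gamma)$. This changes $\eta\,\mathcal E_{c+v}$ by

$$
-\tfrac\gamma2Y^2+O(k^3Y^2). \tag{12}
$$

**Step 4: completing the square.** The main terms of (10)–(12) add up to

$$
-\sum_n\psi_n\Big[\Big\|\Delta_{n+1}+\frac{\beta_n+v}2D_n\Big\|^2+\Big(\frac\gamma2-\frac{(\beta_n-v)^2}4\Big)\|D_n\|^2\Big].
$$

Since $|\beta_n|,|v|\le k$, the coefficient of the last term is at least $k^2/(2\Lambda)$. Also,

$$
\|\Delta_{n+1}\|^2+k^2\|D_n\|^2\le2\Big\|\Delta_{n+1}+\frac{\beta_n+v}2D_n\Big\|^2+3k^2\|D_n\|^2 .
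$$

So the main terms total at most $-W^2/(6\Lambda)$. By $K\le CX+V$ and (9), the remainders total at most

$$
C\big[(\sqrt k+\eta/k)W^2+\eta\|e\|_cW+\sqrt k\,VW+kV^2\big].
$$

If $c_*$ is small enough, Young's inequality bounds this by $W^2/(6\Lambda)+C\Lambda(\eta^2\|e\|_c^2+kV^2)$. Dividing by $\eta$ proves the lemma. ∎

## Appendix B: Proof of Lemma 2

Let $q_{t,i}=w_{t,i}-w_{t-1,i}$, which vanishes for $t\le0$. While $\eta_t=0$,

$$
2q_{t,i}=q_{t-1,i}+q_{t-\delta,i-1}+\mathbf 1_{t=1}\,(a_{i-1}-a_i).
$$

Let $\zeta_l$ be the number of tails before the $(l+1)$-th head of a fair coin, and put $m_l=t-1-l\delta$. Unrolling the recursion, and then summing over time, gives

$$
q_{t,i}=\sum_{l\ge0}(a_{i-l-1}-a_{i-l})\Pr[\zeta_l=m_l],\qquad w_{t,i}=a_i+\sum_{l\ge0}(a_{i-l-1}-a_{i-l})\Pr[\zeta_l\le m_l].
$$

Take $t$ in sweep number $N^2$, and let $x_l=m_l-l=t-1-lp$. If $m_l\ge0$, then $N^2-1\le m_l+l\le2N^2+|x_l|$ and $\Pr[\zeta_l=m_l]=\binom{m_l+l}{l}2^{-(m_l+l+1)}$. Stirling's formula and Hoeffding's inequality give

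$$
N\Pr[\zeta_l=m_l]+\big|\Pr[\zeta_l\le m_l]-\mathbf 1_{x_l\ge0}\big|\le C\exp\Big(-\frac{x_l^2}{4(m_l+l)}\Big)\le Ce^{-2k|x_l|}.
$$

The last step uses $x^2/(8N^2+4|x|)\ge2k|x|-16$, which holds for $N\ge16$. If $m_l<0$, the left side is zero.

Replacing the probabilities in $w_{t,i}$ by the indicators makes the sum telescope to $a_{i-N^2}$. The site $t-ip$ lies in $\mathcal B_{i-N^2}$. Furthermore, for $n=t-ip$, the edge $Z^0_{n+1}-Z^0_n$ equals $q_{t+1,i}$ if $n\not\equiv0$ and $q_{t,i}$ if $n\equiv0$. Summing over $l$ and relabeling the blocks, we obtain

$$
\|Z_n^0-a_i\|+N\|Z^0_{n+1}-Z^0_n\|\le Ce^{-2k\operatorname{dist}(n,p\mathbb Z)}\qquad(n\in\mathcal B_i). \tag{13}
$$

Squaring (13) and summing over a period proves the second claim.

For the first claim, recall that $\theta_1=k^2$ and that $F$ is $1$-Lipschitz on $\mathcal W$. By (13), the bracket in $\mathcal E_{o_i}(Z^0,\theta_1)$ exceeds $F(a_i)$ by at most $Ce^{-2k\operatorname{dist}(n,p\mathbb Z)}$ on $\mathcal B_i$, and by at most $C$ elsewhere. We have $\psi_n^{o_i}\le Cke^{-k|n-o_i|}$, and on $\mathcal B_i$ we have $|n-o_i|=p/2-\operatorname{dist}(n,p\mathbb Z)$. The weighted excess is therefore at most $Ce^{-kp/2}\le C/Q$. ∎

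## Appendix C: Proof of Lemma 3

**Noise.** Let $\xi_{t,i}=g_{t,i}-\mathbb E[g_{t,i}\mid\text{past rounds}]$, so that $\|\xi_{t,i}\|\le2$. Set $\chi_{t,i}=0$ for $t\le0$ and

$$
2\chi_{t,i}=\chi_{t-1,i}+\chi_{t-\delta,i-1}+\eta_t\xi_{t,i}.
$$

Consider the walk that starts at $(t,i)$ and moves from $(s,l)$ to $(s-1,l)$ or $(s-\delta,l-1)$ with equal probability. Let $\pi(s,l)$ be the probability that it visits $(s,l)$, and let $\pi(s)=\sum_l\pi(s,l)\le1$. Then

$$
\chi_{t,i}=\frac12\sum_{s\ge1}\eta_s\sum_l\pi(s,l)\,\xi_{s,l},
$$

which is a sum of martingale differences in $s$. Two long steps take the walk out of any sweep, so it visits each sweep at most four times in expectation. By (3),

$$
\mathbb E\|\chi_{t,i}\|^2\le\sum_s\pi(s)\eta_s^2\le4\sum_j\theta_j^2\le4k^2T^2. \tag{14}
$$

**Heterogeneity.** Let $\Phi_i=\sum_{l=1}^i(F_l-F)$. Since $\Phi_M=\Phi_0=0$, it extends periodically in $i$. Its gradient is $2M$-Lipschitz and is bounded by $2M$ on $\mathcal W$. Define

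$$
u_{t,i}=w_{t,i}+\chi_{t,i}+\eta_t\nabla\Phi_i(w_{t,i}),
$$

and let $U^j$ be the corresponding chains. Then $U^0=Z^0$. By (3) and (14), $\mathbb E\|u_{t,i}-w_{t,i}\|^2\le Ck^2T^2\le C/Q^2$, which is the first claim.

For $t$ in the $j$-th training sweep,

$$
\begin{aligned}
2u_{t,i}-u_{t-1,i}-u_{t-\delta,i-1}={}&-\theta_j\,\mathbb E[g_{t,i}\mid\text{past rounds}]+2\theta_j\nabla\Phi_i(w_{t,i})\\
&-\eta_{t-1}\nabla\Phi_i(w_{t-1,i})-\eta_{t-\delta}\nabla\Phi_{i-1}(w_{t-\delta,i-1}).
\end{aligned}
$$

Define $e_{t,i}$ by writing the right side as $-\theta_j(\nabla F(u_{t,i})+e_{t,i})$, so that (4) holds. With $q_{t,i}=w_{t,i}-w_{t-1,i}$, we use three facts:

- $\nabla F_i-\nabla\Phi_i+\nabla\Phi_{i-1}=\nabla F$.
- $w_{t-\delta,i-1}-w_{t,i}=q_{t,i}+\theta_jg_{t,i}$.
- Both $\eta_{t-1}$ and $\eta_{t-\delta}$ differ from $\theta_j$ by at most $(\gamma+\mathbf 1_{j=1})\theta_j$.

Together with Assumption 3, they give

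$$
\|e_{t,i}\|\le CM\big(\|q_{t,i}\|+\theta_j+\gamma+\mathbf 1_{j=1}\big)+\|\chi_{t,i}\|. \tag{15}
$$

**Increments.** Let $\mathcal D$ be the sum of the squared edge lengths of the actual chain over one period. An update replaces two adjacent edges $y,y'$ by $(y+y'\mp\eta_tg_{t,i})/2$. It therefore raises $\mathcal D$ by at most $\eta_t^2/2$. By Lemma 2 and (3), throughout the training sweeps,

$$
\mathcal D\le CMk+Mp\sum_j\theta_j^2\le CM\Lambda kT^2 .
$$

The increments $q_{t,i}$ of the first round of a sweep are distinct edges of the chain just after that round. All other increments of the sweep are distinct edges of the chain at its end. Their squared norms thus sum to at most $2\max\mathcal D$.

Each residue class modulo $Mp$ has $\psi^c$-mass at most $Ck$. Hence (14) and (15) give

$$
\mathbb E\|e^j\|_c^2\le CM^3\Lambda k^2T^2+CM^2\,\mathbf 1_{j=1}.
$$

Multiply by $\Lambda\theta_j$ and sum over $j$. By (3), the result is at most $CM^3\Lambda^2k^2T^3\le C/Q$. ∎

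## Appendix D: Proof of Theorem 3

Put $\sigma=\varepsilon/2$, $F_\lambda=F+\frac\lambda2\|\cdot\|^2$, and $m(\lambda)=\min_{\mathcal W}F_\lambda$. Condition on $\lambda\in[0,\sigma]$.

Training with weight decay is an instance of (1) for the regional losses $F_i+\frac\lambda2\|\cdot\|^2$. It satisfies Assumptions 1–3 with $L=G=R=1$, so Section III applies to $F_\lambda$. This function is submodular and satisfies $F_\lambda\circ\Pi\le F_\lambda$. A minimizer $z\in\mathcal W$ is therefore global on $\mathbb R^d$, and smoothness gives

$$
\|\nabla F_\lambda(x)\|^2\le2\big(F_\lambda(x)-m(\lambda)\big)\qquad(x\in\mathbb R^d). \tag{16}
$$

**Step 1: relaxation preserves order.** By submodularity, each partial derivative of $F_\lambda$ is nonincreasing in the other coordinates. Together with $1$-smoothness, this makes $x\mapsto x-\nabla F_\lambda(x)$ order-preserving. Rewrite (4) as

$$
x=\frac{\ell+r-\eta e_n+\eta\,(x-\nabla F_\lambda(x))}{2+\eta}.
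$$

For $\eta<2$, the right side is a contraction in $x$ and is order-preserving in $(x,\ell,r)$. Hence (4) has a unique solution, and that solution is nondecreasing in $\ell$ and $r$. Relaxations with the same residual thus preserve the order between chains.

**Step 2: two auxiliary chains.** Let $U^j$ and $e^j$ be given by Lemma 3 for the first stage. Define

$$
a_2^-=z,\quad a_i^-=0\ \ (i\ne2),\qquad a_1^+=z,\quad a_i^+=b\ \ (i\ne1).
$$

Then $a_i^-\le a_i\le a_i^+$ for all $i$. Let $U^{\pm,0}$ be the chains obtained from $a^\pm$ after the $N^2$ mixing sweeps. Let $U^{\pm,j}$ be the relaxation of $U^{\pm,j-1}$ with step $\theta_j$ and with the residual $e^j$ *of the actual run*. By Step 1, $U^{-,j}\le U^j\le U^{+,j}$ for all $j$.

The point $c=-2p$ is at distance $p/2$ from both $o_1$ and $o_2$. For each sign, let $c_j$ move at constant speed from the center of the block holding $z$ to $c_J=c$. Put

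$$
A_j=\mathcal E_{c_j}(U^{\pm,j},\theta_{j+1})-m(\lambda)\ge0 .
$$

Lemma 2 gives $A_0\le C/Q$. By (16) and $\psi^{c_{j-1}}\le2\psi^{c_j}$, we have $\|\nabla F_\lambda(U^{\pm,j})\|^2_{c_{j-1}}\le4A_j$. Lemma 1 then yields

$$
(1-C\Lambda k\theta_j)\,A_j\le A_{j-1}+C\Lambda\theta_j\|e^j\|^2_{c_{j-1}}.
$$

Since $\Lambda k\sum_j\theta_j\le1/Q$, Lemma 3 gives $\mathbb E[A_J\mid\lambda]\le C/Q$.

Draw a site $n$ independently from $\psi^c$. Set $y^\pm=\Pi U_n^{\pm,J}$ and $y=\Pi U_n^J$. Then $0\le y^-\le y\le y^+$, and the gaps $\omega^\pm=F_\lambda(y^\pm)-m(\lambda)$ satisfy

$$
\mathbb E[\omega^\pm\mid\lambda]\le C/Q. \tag{17}
$$

**Step 3: the auxiliary chains are close.** The function $m$ is defined and concave on all of $\mathbb R$, with slopes in $[0,1/2]$. For $\tau>0$, let

$$
\kappa(\lambda)=2m(\lambda)-m(\lambda+\tau)-m(\lambda-\tau)\ge0 .
$$

This is the convolution of the measure $-m''$ with a tent function of integral $\tau^2$. Hence $\int_{\mathbb R}\kappa\le\tau^2/2$, and $\mathbb E\kappa(\lambda)\le\tau^2/(2\sigma)$.

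Evaluating $F_{\lambda+\tau}$ at $y^-$ and $F_{\lambda-\tau}$ at $y^+$ gives

$$
m(\lambda+\tau)\le m(\lambda)+\omega^-+\tfrac\tau2\|y^-\|^2,\qquad m(\lambda-\tau)\le m(\lambda)+\omega^+-\tfrac\tau2\|y^+\|^2 .
$$

Add these inequalities and use $0\le y^-\le y^+$ to get

$$
\|y^+-y^-\|^2\le\|y^+\|^2-\|y^-\|^2\le\frac2\tau\big(\omega^-+\omega^++\kappa(\lambda)\big).
$$

With $\tau=\sigma^2$, (17) yields $\mathbb E\|y^+-y^-\|^2\le\sigma+C/(Q\sigma^2)$.

**Step 4: conclusion.** Smoothness, (16), and $\|y-y^-\|\le\|y^+-y^-\|$ give

$$
F_\lambda(y)-m(\lambda)\le2\omega^-+\|y^+-y^-\|^2 .
$$

Since $Z_n^J\in\mathcal W$, we have $\mathbb E\|y-Z_n^J\|\le\mathbb E\|U^J_n-Z_n^J\|\le C/Q$. Replacing $n$ by $\nu-2p$ costs another $C/Q$, as in the proof of Theorem 2. The model $a_2'$ produced by the first stage therefore satisfies

$$
\mathbb EF_\lambda(a_2')\le\mathbb E\,m(\lambda)+\sigma+\frac C{Q\sigma^2}.
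$$

By (5), the remaining $M-1$ stages pass this bound to every label, with a further error of $CM/Q$. Finally, $F\le F_\lambda$ and $m(\lambda)\le\min F+\sigma/2$. The total error is at most

$$
\frac{3\sigma}2+\frac C{Q\sigma^2}+\frac{CM}Q\le\varepsilon
$$

when $C_0$ is large enough. ∎

## Appendix E: Proof of Theorem 4

We work in unnormalized units. Let $d=M$ and $\mathcal W=[0,1]^M$, and let $a_i$ be the $i$-th standard basis vector. With $S$ as in (6), define for $r=1,\dots,M$

$$
F^{(r)}(x)=-\sum_{i=1}^MS\big(1-10\|x-a_i\|\big)-S\big(5x_r-\tfrac52\big).
$$

The gradients of the terms have disjoint supports, and we may take $L=600$, $G=15$, and $H=1200M$. A gradient step of size at most $1/L$ acts as follows.

- Within distance $0.1$ of $a_i$, it moves the point along the segment toward $a_i$.
- If $x_r\in[0.5,0.7]$, it changes only $x_r$, which stays in this interval.
- Elsewhere it does nothing.

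So $\mathcal W$ and the convex set $\{x\in\mathcal W:x_r\le0.7\}$ are both invariant. On the latter set $F^{(r)}\ge-1$, whereas $\min F^{(r)}=F^{(r)}(a_r)=-2$.

Fix a realization of the schedule. Call a configuration of $M$ models *full* if all models lie in the probability simplex and each set $\{x_i>0.7\}$ contains one of them. The initial configuration is full.

In a full configuration, each model has one coordinate above $0.7$ and all others below $0.3$. Gradient steps can only move it toward its own vertex, and they do not depend on $r$. Hence the $M$ runs coincide, and stay in the simplex, up to and including the first configuration that is not full.

If such a configuration occurs, some set $\{x_r>0.7\}$ contains no model. In the run on $F^{(r)}$ it remains empty, so every final model has loss at least $-1$. If the final configuration is still full, then in every run $M-1$ models have loss at least $-1$. In both cases there is an $r$ for which the average excess loss is at least $1/2$.

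Excess losses are nonnegative. Averaging over the schedule and over $r$ therefore gives an $r$ with expected average excess at least $1/(2M)=H/(2400M^2)$. ∎
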